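# Selfish Network Design with Linear Latencies Is Hard to Approximate below 4/3 on Acyclic Networks with Few Short Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closing some edges of a network can speed up its selfish traffic. With linear latencies the gain is at most a factor of $4/3$, and in general networks no polynomial-time algorithm has a better approximation ratio than closing nothing, unless P = NP. The known proof needs directed cycles and many long paths. For networks with polynomially many paths of polylogarithmic length and bounded coefficients, Fotakis, Kaporis, and Spirakis gave a quasipolynomial-time additive approximation scheme. This raises two questions:

- Can *polynomial* time achieve any constant ratio below $4/3$ on such networks?
- Does the $4/3$ barrier disappear if the network is *acyclic*?

We answer both in the negative, even for strictly increasing linear latencies. We prove:

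- For every sufficiently large constant $D$, the best subnetwork is NP-hard to approximate within $4/3-2^{-\Omega(\sqrt{\log D})}$ on acyclic networks with $m$ edges and $O_D(m)$ paths, each of at most $D$ edges.
- Under the Exponential Time Hypothesis, for every $\eta>0$ there is a $c>0$ such that, for all large $d$, ratio $4/3-\eta$ cannot be achieved in time $2^{O(\log^{cd}m)}$ on acyclic networks with coefficients in $[0,1]$ and at most $m$ paths, each of at most $\log^d m$ edges.

The main tool is a gap amplification for node-weighted directed Steiner trees. It shows that it is NP-hard to do noticeably better than buying everything or nothing, even when a very cheap tree collects almost all the prize.

## 1 Introduction

In *selfish routing*, a unit of traffic travels from a source $s$ to a destination $t$ in a directed network whose edges slow down as their load grows. The traffic consists of infinitesimal players, and each of them takes a fastest path. The outcome is a *Nash flow*, in which everybody has the same latency. Braess [3] observed that deleting edges can lower this latency. *Selfish network design* asks for the *best subnetwork*, the one whose equilibrium latency is smallest. Throughout this paper, latencies are linear.

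**Motivation and Previous Work.** The Price of Anarchy for linear latencies is at most $4/3$ [20]. Hence the *trivial algorithm*, which keeps every edge, is a $4/3$-approximation. Roughgarden [19] proved that any constant ratio below $4/3$ is NP-hard to achieve. His reduction places an instance of the two disjoint paths problem in the middle of Braess's network. That problem is solvable in polynomial time on acyclic networks [8], and by enumeration on networks with polynomially many paths. So the reduction says nothing about either class.

Fotakis, Kaporis, and Spirakis [11] showed that few short paths do help. Suppose that the network has $m$ edges and at most $m^{d_1}$ paths, each with at most $\log^{d_2}m$ edges, and that all slopes are at most $\alpha$. Their Theorem 3 finds, in time

$$m^{O(d_1\alpha^2\log^{2d_2+1}(2m)/\varepsilon^2)}, \tag{1}$$

a subnetwork with an $\varepsilon$-Nash flow in which no path is more than $\varepsilon/2$ slower than the equilibrium of the best subnetwork. For bounded $\alpha$ and fixed $\varepsilon$, this is quasipolynomial. One might therefore hope for a polynomial-time approximation scheme on these networks, or at least for a polynomial-time algorithm that beats the trivial one by a constant.

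**Contribution.** We show that even the weaker hope fails, under standard complexity assumptions.

Our main result is that for every $\eta>0$, ratio $4/3-\eta$ is NP-hard to achieve on *acyclic* networks with *linearly many* paths, each of *constant length* $2^{O(\log^2(1/\eta))}$ (cf. Theorem 2 and Corollary 1). The latencies are strictly increasing, and their slopes are polynomially bounded. To the best of our knowledge, the threshold of $4/3$ was not known for acyclic networks of any depth, or for networks with polynomially many paths.

We then turn to the networks on which (1) is quasipolynomial. Under the Exponential Time Hypothesis (ETH), the trivial algorithm still has the best constant ratio that polynomial time can guarantee for all polylogarithmic path lengths. Moreover, the power of $\log m$ in the exponent of (1) must grow linearly with $d_2$, even if we only ask for ratio $4/3-\eta$ (cf. Theorem 3).

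The idea is as follows. In the best subnetwork of Braess's network, half of the traffic uses a constant edge and then a congestible one. The other half does the opposite, and the two halves never meet. We split each congestible edge into many thin edges. To reach its own thin edges, each half must pass through endpoints of the other half's thin edges, and this makes them useless to the other half. On satisfiable instances, each half reaches almost all of its edges and spoils almost none. On unsatisfiable instances, it spoils about as much as it reaches, however it is routed.

The second property must hold for partial solutions too, because improving a constant fraction of the traffic already beats $4/3$. We obtain it from a hardness result for rooted subgraphs with vertex costs and prizes (cf. Theorem 1). Its proof alternates two operations. One halves the cost of the intended solution. The other makes any remaining saving on cost lose a matching amount of prize.

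**Other Related Work.** Dimos, Fotakis, Lianeas, and Sergis [6] revisited the scheme of [11] using an approximate Carathéodory theorem, and [10] treats random networks. Series-parallel networks do not exhibit the paradox [17]. Roughgarden's stronger bound for general latencies [19] uses acyclic networks, but depends on highly nonlinear functions. Hardness on acyclic networks is also known for capacity augmentation in the different model of flows over time [5]. Recursive gap amplification was used for network design with bottleneck costs in [9], starting again from two disjoint paths.

Our starting point, Lemma 1, is not new. It is a form of Håstad's four-query test [14], and its use for vertex sets of arbitrary density goes back to Holmerin [15] (see [12] for stronger statements). Composing a hard instance with itself along a tree is familiar from the Steiner tree lower bound of Halperin and Krauthgamer [13]; see [21] for recent progress. Maximizing prize minus cost is known to be inapproximable within any factor [7, 2]. These Steiner tree results measure a solution against the optimum. We need a gap that is nearly as large as the cost of the *whole graph*.

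## 2 Model, Preliminaries, Problem Definitions, and Results

**Networks and Flows.** We follow the notation of [11]. A network $G(V,E)$ has a source $s$, a destination $t$, and $m$ edges. Edge $e$ has latency $\ell_e(x)=a_ex+b_e$, with rational $a_e,b_e\ge0$, and $a_e$ is its *slope*. All networks below are acyclic. The *depth* of $G$ is the largest number of edges on an $s-t$ path. When we count paths, we mean $s-t$ paths. Logarithms are binary.

A *flow* $f$ gives each $s-t$ path $p$ an amount $f_p\ge0$, and these amounts sum to $1$. We write $f_e=\sum_{p\ni e}f_p$ and $\ell_p(f)=\sum_{e\in p}\ell_e(f_e)$. The edges with $f_e>0$ form the subnetwork $G_f$. We let

$$M(f)=\max\{\ell_p(f): p\text{ is an } s-t \text{ path in }G_f\}.$$

The maximum includes paths of $G_f$ with $f_p=0$.

**Nash Flows and the Best Subnetwork.** A subnetwork $H$ is obtained by deleting edges while keeping some $s-t$ path. A flow on $H$ is a *Nash flow* if every path with $f_p>0$ is a fastest path of $H$. Nash flows exist, and they all have the same common latency $L(H)$, which is computable in polynomial time (see [11, Appendix A]). A *best subnetwork* $H^B$ minimizes $L(H)$.

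If $f$ is a Nash flow on $H$, every edge of $G_f$ lies on a fastest path of $H$. Its latency is thus the difference between the distances of its endpoints from $s$. Summing along any $s-t$ path of $G_f$ gives $M(f)=L(H)$. Therefore,

$$L(H^B)\ \ge\ \inf_f M(f). \tag{2}$$

**Test Systems.** A *test system* $T=(\Omega,\omega,\lambda)$ consists of a finite set $\Omega$ and explicitly given rational probability distributions $\omega$ on $\Omega$ and $\lambda$ on $\Omega^4$.

- $T$ is *$\varepsilon$-coverable* if there is a set $C\subseteq\Omega$ with $\omega(C)\le1/2$ such that a $\lambda$-random tuple has an entry in $C$ with probability at least $1-\varepsilon$.
- $T$ is *$\varepsilon$-mixing* if every $z:\Omega\to[0,1]$ satisfies
$$\mathbb E_\lambda[z(v_1)z(v_2)z(v_3)z(v_4)]\ \ge\ (\mathbb E_\omega[z])^4-\varepsilon .$$

The Appendix derives the following lemma from the hardness of Label Cover.

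**Lemma 1 (cf. [14, 15]).** *For every fixed rational $\varepsilon\in(0,1)$, there is a polynomial-time reduction from 3SAT that maps satisfiable formulas to $\varepsilon$-coverable test systems and unsatisfiable formulas to $\varepsilon$-mixing ones. All nonzero values of $\omega$ and $\lambda$ are at least inverse polynomial in the size of the formula.*

### 2.1 Problem Definitions and Results

We study the following problem from [11].

- **Best Subnetwork Equilibrium Latency** (BSubEL): on input $G$, compute a best subnetwork $H^B$ and the value $L(H^B)$.

An algorithm *achieves ratio $\rho$* if it returns either a subnetwork $H$ with $L(H)\le\rho L(H^B)$ or a flow $f$ with $M(f)\le\rho L(H^B)$. The second option imposes no equilibrium condition. We allow it so that our lower bounds also cover the type of guarantee given by [11, Theorem 3]. In an acyclic network, $M(f)$ is computable in polynomial time.

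**Results.** Section 3 proves the hardness result for costs and prizes (cf. Theorem 1). Section 4 turns it into NP-hardness of BSubEL on networks of constant depth (cf. Theorem 2 and Corollary 1). Section 5 treats bounded coefficients and polylogarithmic depth (cf. Theorem 3). Only Section 5 assumes ETH [16], and it only uses the consequence that 3SAT on $n$ variables has no $2^{o(n)}$-time algorithm.

## 3 Amplifying the Gap between Cost and Prize

This section involves no traffic. A *cable* $K$ is an acyclic digraph with in-degrees at most $4$ and a *root* from which every vertex is reachable. It carries two probability distributions on its vertices, the *cost* $\mu_K$ and the *prize* $\nu_K$. Vertices of positive prize are called *ports*. The *height* of $K$ is the largest number of vertices on a path.

A vertex set $S$ is *rooted* if each of its vertices is reachable from the root by a path contained in $S$. The empty set is rooted. We say that:

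- $K$ is *$(\gamma,\beta)$-complete* if some nonempty rooted set $S$ has $\mu_K(S)\le\gamma$ and $\nu_K(S)\ge1-\beta$.
- $K$ is *$\sigma$-sound* if every rooted set $S$ has $\nu_K(S)\le\mu_K(S)+\sigma$.

Prize equals cost both for the empty set and for the whole cable. Soundness says that no rooted set does much better than these two.

**Parallel Composition.** Given a test system $T$ and a cable $K$, we build a cable $T\otimes K$. Take a new root and a copy $K_v$ of $K$ for each $v\in\Omega$. Add an edge from the new root to the root of each copy. The copy of a vertex $u$ in $K_v$ has cost $\omega(v)\mu_K(u)$.

For every $(v_1,\dots,v_4)$ in the support of $\lambda$ and every tuple $(y_1,\dots,y_4)$ of ports of $K$, add a new port with prize

$$\lambda(v_1,\dots,v_4)\prod_{i=1}^4\nu_K(y_i).$$

Its in-neighbors are the copies of $y_i$ in $K_{v_i}$, for $i=1,\dots,4$. All other costs and prizes are zero. The height grows by at most $2$.

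**Series Composition.** For an integer $h\ge1$, the cable $K^h$ is a tree of copies of $K$ with $h$ levels. Level $1$ has a single copy, of *weight* $1$, whose root is the root of $K^h$. A copy $c$ of weight $\theta_c$ at a level $j<h$ has one child for each port $y$. The child has weight $\theta_c\nu_K(y)$, and an edge leads from the copy of $y$ in $c$ to the child's root. Thus the weights in the set $\mathcal C_j$ of copies at level $j$ sum to $1$.

The copy of $u$ in $c$ has cost $\theta_c\mu_K(u)/h$. Its prize is $\theta_c\nu_K(u)$ if $c\in\mathcal C_h$, and zero otherwise. The height grows by a factor of at most $h$.

We need two facts about $K^h$. First, let $S$ be rooted in $K^h$, and let $S_c$ be its part in copy $c$, viewed as a subset of $K$. A copy can only be entered through its root, so $S_c$ is rooted in $K$. For $j\le h$, let $w_j$ be the total weight of the copies $c\in\mathcal C_j$ with $S_c\ne\emptyset$, and let $w_{h+1}=\nu_{K^h}(S)$. A child meets $S$ only if the port leading to it belongs to $S$. Hence

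$$w_{j+1}\ \le\ \sum_{c\in\mathcal C_j}\theta_c\,\nu_K(S_c)\ \le\ w_j\ \le\ 1\qquad(j=1,\dots,h). \tag{3}$$

Second, let $S$ be a nonempty rooted set in $K$. Call the copy at level $1$ *active*, and call a child active if its parent is active and its port belongs to $S$. The active copies at level $j$ have total weight $\nu_K(S)^{j-1}$. The copies of $S$ in all active copies form a rooted set $S^h$, and

$$\mu_{K^h}(S^h)\le\mu_K(S),\qquad \nu_{K^h}(S^h)=\nu_K(S)^h. \tag{4}$$

The next lemma combines the two operations.

**Lemma 2.** *Let $h\ge2$ be an integer, let $\xi=h^{-1/4}$, let $\varepsilon\le1/h$, and let $K'=(T\otimes K)^h$.*

1. *If $T$ is $\varepsilon$-coverable and $K$ is $(\gamma,\beta)$-complete, then $K'$ is $(\gamma/2,\ h(\beta+\varepsilon))$-complete.*
2. *If $T$ is $\varepsilon$-mixing and $K$ is $\sigma$-sound, then $K'$ is $(\sigma+3\xi)$-sound.*

*Proof.* Let $P=T\otimes K$.

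For the first claim, let $C$ and $S$ witness the two assumptions. In $P$, take the root, the copy of $S$ in $K_v$ for each $v\in C$, and every new port with an in-neighbor in one of these copies of $S$. This set is rooted and costs at most $\gamma/2$. Its prize is at least $(1-\varepsilon)\nu_K(S)\ge1-\varepsilon-\beta$. The claim follows by applying (4) to $P$ and using Bernoulli's inequality.

For the second claim, we start with a rooted set $S$ in $P$. Its part $S_v$ in $K_v$ is rooted in $K$. Let $z(v)=1-\nu_K(S_v)$ and $\bar z=\mathbb E_\omega[z]$. Since $K$ is $\sigma$-sound,

$$\mu_P(S)=\mathbb E_\omega[\mu_K(S_v)]\ \ge\ 1-\bar z-\sigma.$$

A new port is outside $S$ whenever all its in-neighbors are. Under the prize distribution, the ports $y_1,\dots,y_4$ are independent, even if some of the $v_i$ coincide. So the mixing property gives

$$1-\nu_P(S)\ \ge\ \mathbb E_\lambda\Big[\prod_{i=1}^4z(v_i)\Big]\ \ge\ \bar z^4-\varepsilon.$$

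We have $\bar z\le\xi+\bar z^4/\xi^3$, as one sees by considering $\bar z\le\xi$ and $\bar z>\xi$ separately. Since $\varepsilon\le\xi^4$, we conclude that

$$\mu_P(S)\ \ge\ 1-\sigma-2\xi-\frac{1-\nu_P(S)}{\xi^3}. \tag{5}$$

Now let $S$ be rooted in $K'=P^h$, and define $w_1,\dots,w_{h+1}$ as above. Apply (5) to each nonempty $S_c$ at level $j$, multiply by $\theta_c$, and sum. By (3),

$$\sum_{c\in\mathcal C_j}\theta_c\,\mu_P(S_c)\ \ge\ w_j-\sigma-2\xi-\frac{w_j-w_{j+1}}{\xi^3}.$$

The average of the left-hand side over $j=1,\dots,h$ is $\mu_{K'}(S)$. On the right-hand side, $w_j\ge w_{h+1}=\nu_{K'}(S)$, and the differences $w_j-w_{j+1}$ sum to at most $1$. Therefore,

$$\mu_{K'}(S)\ \ge\ \nu_{K'}(S)-\sigma-2\xi-\frac1{h\xi^3}\ =\ \nu_{K'}(S)-\sigma-3\xi. \qquad\square$$

The cost falls geometrically under iteration, while the soundness error only adds up. Hence we obtain:

**Theorem 1.** *Fix an integer $R\ge4$, and let $\delta=2^{-R}$. There is a polynomial-time reduction from 3SAT to cables of height at most $2^{8R^2+6R}$ that maps satisfiable formulas to $(\delta,\delta^2)$-complete cables and unsatisfiable formulas to $\delta$-sound cables. The root has cost zero, and all nonzero costs and prizes are at least inverse polynomial in the size of the formula.*

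*Proof.* Let $\xi=2^{-2R-1}$, $h=\xi^{-4}=2^{8R+4}$, and $\varepsilon=\delta^2/(2h)^R$. Let $T$ be the test system given by Lemma 1. Let $K_0$ be a single vertex with cost and prize $1$. It is $(1,0)$-complete and $0$-sound. Define $K_{i+1}=(T\otimes K_i)^h$, and output $K_R$.

If the formula is satisfiable, Lemma 2 shows that $K_i$ is $(2^{-i},\beta_i)$-complete, where $\beta_0=0$ and $\beta_{i+1}=h(\beta_i+\varepsilon)$. By induction, $\beta_i+\varepsilon\le(2h)^i\varepsilon$. Thus $\beta_R\le\delta^2$.

If the formula is unsatisfiable, $K_R$ is $3R\xi$-sound. Since $3R\le2^{R+1}$, we have $3R\xi\le\delta$.

Each round multiplies the height by at most $3h\le2^{8R+6}$. If $K$ has $N$ vertices, then $T\otimes K$ has at most $1+|\Omega|N+|\Omega|^4N^4$ vertices, and $K^h$ has at most $hN^h$. As $R$ and $h$ are constants, the size stays polynomial. Each nonzero cost or prize is a product of a bounded number of values of $\omega$, values of $\lambda$, and factors $1/h$. Finally, the root of $K_R$ is the new root of a parallel composition, so its cost is zero. $\square$

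## 4 Hiding the Best Subnetwork in a Network of Constant Depth

Fix $R\ge4$, and let

$$\delta=2^{-R},\qquad k=2^R,\qquad D=2^{12R^2},\qquad \kappa=\delta/D.$$

Let $K$ be the cable of Theorem 1, and let $J=K^k$. We write $\mu$ for the cost in $J$, $r$ for the root of $J$, and $Q$ for the set of vertices of $J$ with positive cost. In this section, a *copy* is always one of the copies of $K$ that make up $J$. For a vertex $u$ of $J$, let $r(u)$ be the root of the copy containing $u$.

**The Network.** The network $G$ has a source $s$, a destination $t$, and two *internal* vertices $u^+,u^-$ for each vertex $u$ of $J$. Its edges are as follows.

| Type | Edges | Latency |
|---|---|---|
| forward | $(u^+,v^+)$, for each edge $(u,v)$ of $J$ | $\kappa x$ |
| backward | $(v^-,u^-)$, for each edge $(u,v)$ of $J$ | $\kappa x$ |
| cross | $(r(u)^+,u^-)$ and $(u^+,r(u)^-)$, for each $u\in Q$ | $\kappa x$ |
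| unit | $(s,r^+)$ and $(r^-,t)$ | $1+\kappa x$ |
| thin | $(s,u^+)$ and $(u^-,t)$, for each $u\in Q$ | $x/\mu(u)$ |

The terms $\kappa x$ only serve to make all latencies strictly increasing. The *mirror map* exchanges $s$ with $t$, exchanges each $u^+$ with $u^-$, and reverses all edges. It preserves $G$ and its latencies.

The network is acyclic, because $J$ is acyclic and no edge leads from a minus vertex to a plus vertex. Its depth is at most $2k\cdot2^{8R^2+6R}+1\le D$. Every $s-t$ path contains exactly one cross edge. Plus vertices have in-degree at most $5$, and minus vertices have out-degree at most $5$. So each cross edge lies on at most $5^D$ paths, and $G$ has at most $5^Dm$ paths.

We first show that a cheap rooted set lets the two halves of the traffic avoid each other.

**Lemma 3.** *If $K$ is $(\delta,\delta^2)$-complete, then $L(H^B)\le3/2+3\delta$.*

*Proof.* Let $S$ witness completeness, and consider the active copies and the rooted set $S^k$ in $J$. Let $U$ consist of the vertices of $Q$ that lie in active copies but not in $S^k$. Then

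$$\mu(U)=\frac1k\sum_{j=1}^k\nu_K(S)^{j-1}\big(1-\mu_K(S)\big)\ \ge\ (1-k\delta^2)(1-\delta)\ \ge\ 1-2\delta.$$

Let $H_1$ consist of the edge $(s,r^+)$, the forward edges $(u^+,v^+)$ with $u,v\in S^k$, and the edges $(r(u)^+,u^-)$ and $(u^-,t)$ for $u\in U$. Let $H_2$ be the mirror image of $H_1$, and let $H=H_1\cup H_2$.

The internal vertices of $H_1$ are the plus vertices of $S^k$ and the minus vertices of $U$. For $H_2$ the signs are exchanged. Since $S^k\cap U=\emptyset$, the two parts share only $s$ and $t$. Thus every $s-t$ path of $H$ has exactly one unit edge and exactly one thin edge. Also, $r(u)\in S^k$ for every $u\in U$, so every thin edge of $H$ lies on an $s-t$ path of $H$.

Consider a Nash flow on $H$. The thin edges carry a total flow of $1$, and the reciprocals of their slopes sum to $2\mu(U)$. So some thin edge has latency at most $1/(2\mu(U))$. On a path through it, the terms $\kappa x$ add up to at most $D\kappa=\delta$. As $L(H)$ is the latency of a fastest path of $H$,

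$$L(H)\ \le\ 1+\frac1{2(1-2\delta)}+\delta\ \le\ \frac32+3\delta. \qquad\square$$

The converse bound holds for every flow, whether or not it is an equilibrium.

**Lemma 4.** *If $K$ is $\delta$-sound, then every flow $f$ on $G$ has $M(f)\ge2-4\delta$.*

*Proof.* Let $M=M(f)$. We may assume that $M<2$.

Let $X$ be the set of internal vertices that are reachable in $G_f$ by a path starting with the edge $(s,r^+)$. Let $Y$ be the set of internal vertices from which there is a path in $G_f$ ending with the edge $(r^-,t)$. Either set may be empty. A vertex in both would give an $s-t$ path of $G_f$ with two unit edges, contradicting $M<2$. Hence $X\cap Y=\emptyset$.

For a set $Z$ of internal vertices, let

$$A(Z)=\sum_{u:\,u^+\in Z}\mu(u),\qquad B(Z)=\sum_{u:\,u^-\in Z}\mu(u).$$

We first prove that

$$B(X)-A(X)\le2\delta\qquad\text{and}\qquad A(Y)-B(Y)\le2\delta. \tag{6}$$

The set $S=\{u:u^+\in X\}$ is rooted in $J$. Define $S_c$ and $w_1,\dots,w_{k+1}$ as in (3). By the soundness of $K$ and (3),

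$$A(X)=\frac1k\sum_{j=1}^k\sum_{c\in\mathcal C_j}\theta_c\,\mu_K(S_c)\ \ge\ \frac1k\sum_{j=1}^kw_{j+1}-\delta.$$

Now suppose that $u^-\in X$, where $u$ lies in copy $c$. A path of $G_f$ from $r^+$ to $u^-$ consists of forward edges, then a cross edge within some copy $c'$, and then backward edges. Backward edges stay in a copy or move to its parent. So $c$ is $c'$ or an ancestor of $c'$. In either case, the forward part of the path visits the plus vertex of the root of $c$, and so $S_c\ne\emptyset$. The total cost of copy $c$ is $\theta_c/k$. Therefore,

$$B(X)\ \le\ \frac1k\sum_{j=1}^kw_j.$$

Subtracting gives $B(X)-A(X)\le(w_1-w_{k+1})/k+\delta\le2\delta$. The second inequality in (6) follows by applying the first to the mirror image of $f$.

Next we bound the traffic on three classes of paths, which together contain all paths with $f_p>0$.

*Paths whose last internal vertex is in $X$.* Such a path cannot end with the unit edge, since then $r^-\in X\cap Y$. So it ends with a thin edge $e=(u^-,t)$, where $u^-\in X$. By the definition of $X$, some $s-t$ path of $G_f$ contains both $(s,r^+)$ and $e$. Thus $1+f_e/\mu(u)\le M$. As $M<2$, this gives $f_e\le(M-1)\mu(u)\le M\mu(u)/2$. These paths therefore carry at most $MB(X)/2$.

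*Paths whose first internal vertex is in $Y$.* By symmetry, these carry at most $MA(Y)/2$.

*The remaining paths.* Along a path of $G_f$, all internal vertices after a vertex of $X$ are in $X$, and all those before a vertex of $Y$ are in $Y$. So the remaining paths avoid $X\cup Y$. In particular, they start and end with thin edges.

Let $\varphi$ be their total flow, and let $g_e\le f_e$ be their flow on edge $e$. The reciprocal slopes of their first edges sum to at most $a=1-A(X)-A(Y)$. Those of their last edges sum to at most $b=1-B(X)-B(Y)$. If $\varphi>0$, then $a,b>0$. Each of these paths has latency at most $M$, so the Cauchy–Schwarz inequality gives

$$M\varphi\ \ge\ \sum_{u\in Q}\frac{g_{(s,u^+)}^2}{\mu(u)}+\sum_{u\in Q}\frac{g_{(u^-,t)}^2}{\mu(u)}\ \ge\ \frac{\varphi^2}a+\frac{\varphi^2}b\ \ge\ \frac{4\varphi^2}{a+b}.$$

Hence $\varphi\le M(a+b)/4$, which also holds if $\varphi=0$.

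Adding the three bounds and using (6), we obtain

$$
\begin{aligned}
1&\le\frac M4\big(2B(X)+2A(Y)+a+b\big)\\
&=\frac M4\big(2+B(X)-A(X)+A(Y)-B(Y)\big)\ \le\ \frac M2(1+2\delta).
\end{aligned}
$$

Thus $M\ge2/(1+2\delta)\ge2-4\delta$. $\square$

**Theorem 2.** *Fix an integer $R\ge4$, and let $\delta=2^{-R}$ and $D=2^{12R^2}$. There is a polynomial-time reduction from 3SAT to acyclic networks of depth at most $D$, with at most $5^Dm$ paths and strictly increasing linear latencies of polynomially bounded slope, such that:*

*(a) if the formula is satisfiable, then $L(H^B)\le3/2+3\delta$;*

*(b) otherwise, $M(f)\ge2-4\delta$ for every flow $f$, and hence $L(H^B)\ge2-4\delta$.*

*Proof.* Construct $G$ from the cable of Theorem 1. Since $k$ is a constant, $J$ has polynomial size and its nonzero costs are at least inverse polynomial. So the slopes are polynomially bounded. The depth and the number of paths were bounded above. Claim (a) is Lemma 3, and claim (b) follows from Lemma 4 and (2). $\square$

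**Corollary 1.** *For every sufficiently large constant $D$, it is NP-hard to achieve ratio*

$$\frac43-12\cdot2^{-\sqrt{(\log D)/12}}$$

*for* BSubEL *on acyclic networks with strictly increasing linear latencies, depth at most $D$, and at most $5^Dm$ paths.*

*Proof.* Apply Theorem 2 with $R=\lfloor\sqrt{(\log D)/12}\rfloor$. The ratio between the bounds in (b) and (a) is

$$\frac{2-4\delta}{3/2+3\delta}=\frac43\cdot\frac{1-2\delta}{1+2\delta}\ \ge\ \frac43(1-4\delta)\ >\ \frac43-6\delta, \tag{7}$$

and $6\delta\le12\cdot2^{-\sqrt{(\log D)/12}}$. An algorithm with the stated ratio therefore returns a solution of value less than $2-4\delta$ exactly when the formula is satisfiable. $\square$

*Remark 1.* The same bound holds for choosing nonnegative edge taxes so as to minimize latency plus taxes at equilibrium, the problem studied in [4]. In case (a), a tax of $2$ on every edge outside the subnetwork of Lemma 3 has the effect of deleting those edges. In case (b), the argument for (2) shows that every path of $G_f$ has the common equilibrium cost, taxes included. This cost is thus at least $M(f)$.

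## 5 Bounding the Running Time on Networks with Small Coefficients

The slopes in Theorem 2 grow with the size of the network. This is necessary unless NP has quasipolynomial-time algorithms, because of (1). We now trade slope for path length and obtain a lower bound on networks for which (1) is quasipolynomial.

For an integer $d$, let $\mathcal N_d$ be the class of acyclic networks with at most $m$ paths, depth at most $\log^dm$, and latencies satisfying $0<a_e\le1$ and $0\le b_e\le1$. On $\mathcal N_d$, the scheme of [11] attains any fixed additive error in time $2^{O(\log^{2d+2}m)}$.

**Theorem 3.** *Assume ETH. For every $\eta\in(0,1/3)$ there is a $c>0$ such that, for every integer $d\ge1/c$, no algorithm with running time $2^{O(\log^{cd}m)}$ achieves ratio $4/3-\eta$ for* BSubEL *on $\mathcal N_d$. In particular, no polynomial-time algorithm does.*

*Proof.* Choose $R\ge4$ so that $\delta=2^{-R}\le\eta/6$. Take a 3SAT formula with $n$ variables and no repeated clauses, so that its size is polynomial in $n$. Let $G$ be the network of Theorem 2, and let $N$ be its largest slope, rounded up.

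Replace each edge $e$ by a path of $N$ edges, each with latency $\ell_e(x)/N$. All coefficients are now at most $1$, and all slopes are positive. Paths and flows correspond to those of $G$ and have the same latencies, so (a) and (b) still hold. There is an integer $q$, depending only on $R$, such that for large $n$ the new network has at most $n^q$ edges and at most $n^q$ paths.

Set $c=1/(2q)$, and let $d\ge2q$. Add

$$m_0=2^{\lceil n^{q/d}\rceil}+n^q$$

new, internally disjoint $s-t$ paths, each made of two edges with latency $x+1$. The resulting network has $m\ge2m_0$ edges and at most $m_0+n^q\le m$ paths. Its depth is at most $n^q\le\log^dm$. So it belongs to $\mathcal N_d$, and $\log m=O(n^{q/d})$.

Claim (a) is preserved, because the new edges can be deleted. Claim (b) is preserved, because any flow $f$ that uses a new path has $M(f)\ge2$. By (7), an algorithm with ratio $4/3-\eta$ decides whether the formula is satisfiable.

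Building the network takes time $2^{O(n^{q/d})}\le2^{O(\sqrt n)}$. Running the algorithm and evaluating its output takes time $2^{O(n^{qc})}=2^{O(\sqrt n)}$. This contradicts ETH. $\square$

*Remark 2.* In Corollary 1, the depth grows as the ratio approaches $4/3$, and we have not tried to optimize the constants. The corollary shows that, unless P = NP, a polynomial-time algorithm for depth $D$ can improve on the trivial ratio by at most $2^{-\Omega(\sqrt{\log D})}$. It does not determine the best ratio at any single depth.

## A Hardness of Test Systems

We prove Lemma 1 by Håstad's Fourier-analytic argument [14], in the form used in Section 3.

**Label Cover.** An instance is a bipartite graph with sides $U$ and $W$, two alphabets $\Gamma$ and $\Sigma$, and a map $\pi_{uw}:\Sigma\to\Gamma$ for every edge $(u,w)$. A labeling $\psi$ assigns labels in $\Gamma$ to $U$ and labels in $\Sigma$ to $W$. It *satisfies* the edge $(u,w)$ if $\pi_{uw}(\psi(w))=\psi(u)$.

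We use the following consequence of the PCP theorem and parallel repetition [1, 18]. For every fixed $\zeta>0$, there is a polynomial-time reduction from 3SAT to Label Cover over alphabets of constant size. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $\zeta$ fraction of them.

*Proof of Lemma 1.* Take $\zeta=\varepsilon^3$, and let $\Omega=W\times\{-1,1\}^\Sigma$.

Choose a uniformly random edge $(u,w)$, and then a uniformly random edge $(u,w')$ at $u$. Given $u$, the two edges are independent and identically distributed. Let $\pi$ and $\pi'$ be their maps. Choose independent uniform vectors $x\in\{-1,1\}^\Gamma$ and $y,y'\in\{-1,1\}^\Sigma$. Choose noise vectors $\tau,\tau'\in\{-1,1\}^\Sigma$ whose coordinates are independently $-1$ with probability $\varepsilon/2$.

Let $\omega$ be the distribution of $(w,y)$, and let $\lambda$ be the distribution of

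$$\Big((w,\,y),\ \ (w,\ y\cdot(x\circ\pi)\cdot\tau),\ \ (w',\,y'),\ \ (w',\ -y'\cdot(x\circ\pi')\cdot\tau')\Big),$$

where products are taken coordinatewise. The alphabets have constant size, so both distributions can be listed in polynomial time. Their nonzero values are at least inverse polynomial.

*Satisfiable formulas.* Let $\psi$ satisfy all edges, and let $C=\{(w,y):y_{\psi(w)}=1\}$. Then $\omega(C)=1/2$. The four signs that decide whether the entries of the tuple belong to $C$ have product $-\tau_{\psi(w)}\tau'_{\psi(w')}$. This product is $-1$ with probability at least $1-\varepsilon$. In that event, the signs are not all $-1$, so some entry is in $C$.

*Unsatisfiable formulas.* Let $z:\Omega\to[0,1]$. For each $w$, write the Fourier expansion

$$z(w,y)=\sum_{I\subseteq\Sigma}\hat z_w(I)\prod_{i\in I}y_i.$$

By Parseval's identity, $\sum_I\hat z_w(I)^2\le1$. Let $\mathrm{odd}_\pi(I)$ be the set of labels in $\Gamma$ with an odd number of $\pi$-preimages in $I$. Averaging over $y,y',\tau,\tau'$, and then over $x$, gives

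$$\mathbb E_\lambda\Big[\prod_{i=1}^4z(v_i)\Big]=\mathbb E_{u,w,w'}\sum_{\substack{I,I'\subseteq\Sigma\\ \mathrm{odd}_\pi(I)=\mathrm{odd}_{\pi'}(I')}}(-1)^{|I'|}(1-\varepsilon)^{|I|+|I'|}\,\hat z_w(I)^2\,\hat z_{w'}(I')^2. \tag{8}$$

By Jensen's inequality, the term $I=I'=\emptyset$ contributes

$$\mathbb E_u\Big[\big(\mathbb E_{w\mid u}[\hat z_w(\emptyset)^2]\big)^2\Big]\ \ge\ \big(\mathbb E_w[\hat z_w(\emptyset)]\big)^4=(\mathbb E_\omega[z])^4.$$

A term of (8) is negative only if $|I'|$ is odd. Then $\mathrm{odd}_{\pi'}(I')$ is nonempty, and so $\pi(I)\cap\pi'(I')\ne\emptyset$. For $j\ge1$, we have $(1-\varepsilon)^j\le1/(\varepsilon j)$. Hence the negative terms have total absolute value at most $\Delta/\varepsilon^2$, where

$$\Delta=\mathbb E_{u,w,w'}\sum_{I,I':\ \pi(I)\cap\pi'(I')\ne\emptyset}\frac{\hat z_w(I)^2\,\hat z_{w'}(I')^2}{|I|\,|I'|}.$$

To bound $\Delta$, we construct a random labeling. For each $w\in W$, pick a nonempty set $I$ with probability $\hat z_w(I)^2$, and label $w$ with a uniform element of $I$. With the remaining probability, use an arbitrary label. For each $u\in U$, pick a random edge $(u,w')$, draw a fresh label for $w'$ by the same rule, and give $u$ its image under $\pi_{uw'}$.

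The expected fraction of satisfied edges is at least $\Delta$. Therefore $\Delta\le\zeta=\varepsilon^3$, and (8) is at least $(\mathbb E_\omega[z])^4-\varepsilon$. $\square$
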